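# ALEXANDROV'S THEOREM FOR NON-TANGENT QUASI-CONCAVE FUNCTIONS WITH A QUASI-CONCAVE OR SMOOTH SUM

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

The Lagrangian for the maximization of $f(x)$ subject to $g_j(x)\ge 0$ is

$$L(x,y)=f(x)+\sum_j y_jg_j(x).\tag{1}$$

The saddle point theorem of Kuhn and Tucker [14] rests on the fact that a sum of concave functions is concave. A function $f$ is quasi-concave if all the sets

$$K_t=\{x: f(x)\ge t\}\tag{2}$$

are convex, and this property is not preserved by addition. Arrow ([4], Section 6), asking how far the saddle point theorem extends, was therefore led to assume that $L(x,\bar y)$ is itself quasi-concave. He regarded the assumption as a severe one. We shall show that, except where level surfaces are tangent, it forces the existence of second derivatives almost everywhere.

All functions are real-valued on an open convex set $X\subset R^n$, $n\ge2$. No continuity is assumed unless it is stated. We call $u$ *twice differentiable* at $x$ if, for some polynomial $P$ of degree at most two,

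$$u(x+z)=P(z)+o(|z|^2),\tag{3}$$

and *twice differentiable in the mean* if

$$r^{-n}\int_{|z|<r}|u(x+z)-P(z)|\,dz=o(r^2).\tag{4}$$

A concave function satisfies (3) almost everywhere (Alexandrov [2]). A quasi-concave function is once differentiable almost everywhere (Crouzeix [9]), but it may satisfy (3) nowhere. Nor can it always be made concave by a monotone transformation (de Finetti [12], Fenchel [13]).

To define tangency without derivatives, let $B\subset X$ be an open ball. Let $N(B)$ be the set of unit vectors $q$ such that, for some $t$ and some $z\in B\cap\overline{K_t}$,

$$q\cdot(w-z)\ge0\quad\text{for all } w\in K_t.\tag{5}$$

Write $B_r(x)$ for the ball of radius $r$ about $x$. We say that $f$ has the *normal* $p$ at $x$ if the sets $N(B_r(x))$ are non-empty and shrink to $p$ as $r\to0$. At almost every point, as will be seen, $f$ has a normal or is locally constant. Two functions are *tangent* at $x$ if they have equal or opposite normals there. For functions with non-zero gradients, this means that the gradients are parallel.

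Our main result concerns an arbitrary combination of quasi-concave functions,

$$S=c_1f_1+\dots+c_df_d,\qquad c_j\ne0.\tag{6}$$

*At almost every point where $S$ is twice differentiable, so is each $f_j$ which is tangent to none of the others.* More generally, each group of mutually tangent terms has a sum which is twice differentiable in the mean at almost every such point. Thus, up to a null set, irregularities can cancel only between tangent terms. The result applies to (1) as soon as the Lagrangian is quasi-concave for a single vector of multipliers.

The closest published results known to us require a special form for the sum. Debreu and Koopmans [11] showed that if non-constant functions of separate groups of variables have a quasi-concave sum, then all are continuous and at most one fails to be concave. The later work of Crouzeix and Lindberg [10], Ararat, Bilir, and Mastrogiacomo [3], and Lara [15] on such sums retains the separation of variables. Buhmann and Pinkus [6] deduced the smoothness of the terms from that of the sum when each term depends on one linear form. Like them, we eliminate terms by directional differentiation. The difficulty here is that the level surfaces are curved and their directions need not be differentiable. The use of singular integrals to obtain derivatives almost everywhere comes from Calderón and Zygmund [8]. For linear equations involving measures, see Alberti, Bianchini, and Crippa [1] and Raiţă [18].

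The examples in Section 2 mark the limits of what can be true. Section 3 deals with a single quasi-concave function, and Section 4 contains the main result. In Section 5 it is applied to Lagrangians. We also show there that if $f$, $g$, and $f+g$ are quasi-concave and have pairwise non-parallel normals at a point, then nearby they have the modulus of continuity $r^{1-C/\log\log(1/r)}$. The power of $\log\log$ cannot be raised. Section 6 returns to saddle points.

## 2. Some Examples

**Example A.** Let $\phi$ be a function of one variable with $0<\phi'<1$ which is nowhere twice differentiable, such as the integral of a suitable Weierstrass function. Then $\phi(x_1)$ and $x_1-\phi(x_1)$ are quasi-concave and have a linear sum. An exception must therefore be made for tangent terms.

**Example B.** Let $\phi(t)=t^2\log\log(1/|t|)$ for small $t$, with $\phi(0)=0$. If $\ell$ is a linear form and $r=|x|$, then $\phi(\ell(x))=\ell(x)^2\log\log(1/r)+o(r^2)$. Hence

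$$2\phi(x_1)+2\phi(x_2)-\phi(x_1+x_2)-\phi(x_1-x_2)=o(r^2).$$

Add to each term its own linear argument. The four terms become quasi-concave near the origin, and no two are tangent. Their sum is twice differentiable at the origin, but none of them is. The main result thus does not hold point by point.

**Example C.** This is adapted from Katok's foliation, as presented by Milnor [17]. Let $F_s(t)$ be the distribution function of a random number in $[0,1]$ whose binary digits are independent and equal to $0$ with probability $s$, where $1/3\le s\le2/3$. It is the sum of a series whose $i$th term is either zero or a product of $i$ factors $s$ or $1-s$. Its first two derivatives in $s$ are therefore uniformly bounded. For large $C$, the curves

$$x_2=F_{x_1}(t)+C(1-x_1)^2,\qquad 0<t<1,$$

are decreasing and strictly convex. In any disc which they cover, they are the indifference curves of a continuous, monotone, strictly convex ordering.

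No utility index for this ordering satisfies, on an open set, Hölder conditions of all exponents $\alpha<1$. For such a set contains two vertical segments, with abscissas $s\ne s'$, which cross the same dyadic interval of values of $t$. Divide it into dyadic intervals of length $2^{-i}$, and estimate each increment of the index by the geometric mean of the two Hölder bounds. The total increment is at most a constant times

$$\big[(ss')^{\alpha/2}+((1-s)(1-s'))^{\alpha/2}\big]^i.$$

This tends to zero if $\alpha$ is near $1$, whereas an index must increase strictly.

**Example D.** We construct quasi-concave functions $f$, $g$, $f+g$ which have pairwise non-parallel normals at the origin of the plane but are not Lipschitzian there.

Let $z$ have polar coordinates $r,\theta$, with $r$ small, and let $\ell_1=z_1$, $\ell_2=z_2$, $\ell_3=z_1+z_2$. Let $v_j$ be a unit vector with $\ell_j(v_j)=0$, and $s_j$ the absolute value of the sine of the angle between $z$ and $v_j$. Fix $\beta>0$. The equation

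$$h''(\theta)+h(\theta)=\sum_j s_j^{-1}[1+\log(1/s_j)]^{-1-\beta}$$

has an integrable right-hand side of period $\pi$, and hence a $C^1$ solution of that period. Define

$$\Lambda(r)=\log\log(1/r),\qquad a=\Lambda^{-\beta},\qquad \dot a=ra'(r),\qquad \chi(z)=a\,r\,[h(\theta)+C_0].$$

Then $\chi$ is $C^1$, $\nabla\chi(0)=0$, and $z\cdot\nabla\chi-\chi=O(r\dot a)$.

The second derivative of $rh$ along $v_j$ is $(h''+h)s_j^2/r$. In the second derivative of $arh$, the terms in which $a$ is differentiated are $O(\dot a/r)$, while the Hessian of $ar$ is at least $\dot a/2r$ times the identity. For large $C_0$, therefore, we have off the three lines $\ell_i=0$,

$$r\,\partial_{v_j}^2\chi\ \ge\ a s_j[1+\log(1/s_j)]^{-1-\beta}+\dot a\ \ge\ c\Lambda^{-1-2\beta}(s_j+\dot a).\tag{7}$$

The last step is clear if $s_j\le\dot a$. Otherwise it follows from $\log(1/\dot a)\le2\Lambda$.

Let $e=(1,1)$ and $b=1+3\beta$, and map $z$ to $x$ by

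$$Y=z+\chi(z)e,\qquad x=\phi(|Y|)\,Y,\qquad \log\phi(\rho)=-\Lambda(\rho)^{-b}\log(1/\rho).\tag{8}$$

This is a homeomorphism near the origin, and its derivative at $z\ne0$ is $\phi\cdot(I+o(1))$.

Let $z$ move with velocity $v_j$ along a line $\ell_j=t\ne0$. Primes now denote derivatives along the line, $\wedge$ is the determinant, and $\alpha=(\log\phi)'$. Then

$$\phi^{-2}\,x'\wedge x''=Y'\wedge Y''+\alpha\,Y\wedge Y''+(\alpha^2-\alpha')\,Y\wedge Y'.\tag{9}$$

The first term on the right is $\chi''\,v_j\wedge e$. If $A$ is the derivative of $z\mapsto Y$, then $Y'=Av_j$ and $Y=Az+O(r\dot a)$. Hence

$$|Y\wedge Y'|\le Cr(s_j+\dot a).$$

Also,

$$|\alpha|\le C\Lambda^{-b}/r,\qquad |\alpha'|\le C\Lambda^{-b}(r^{-2}+\chi''/r).$$

By (7), the last two terms of (9) are $O(\Lambda^{-\beta}\chi'')$. The image of the line is thus a piecewise smooth $C^1$ curve, nearly parallel to $v_j$, which bends toward the side of larger $\ell_j$.

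It follows that $f(x)=z_1$, $g(x)=z_2$, and $f+g$ are quasi-concave in a small disc; the sets $K_0$ are intersections of the sets $K_t$ with $t<0$. Their normals at the origin have the directions $(1,0)$, $(0,1)$, $(1,1)$. But from (8),

$$|f(x)|+|g(x)|\ \ge\ |x|^{\,1-(1+o(1))/\Lambda(|x|)^{b}},\tag{10}$$

where $b$ may be any number greater than $1$. The example extends to $R^n$ by ignoring the other coordinates.

## 3. Derivatives Along the Level Surfaces of a Quasi-Concave Function

In this section $f$ is any quasi-concave function. First note that, for $z,w$ in a ball $B$,

$$f(w)\ge f(z)\quad\text{if } q\cdot(w-z)>0\text{ for all }q\in N(B).\tag{11}$$

Indeed, suppose that $K=K_{f(z)}$ does not contain $w$, and let $z^*$ be the end of $K\cap[z,w]$ nearest to $w$. The open ray from $z^*$ in the direction $w-z$ misses $K$. A separating hyperplane yields $q\in N(B)$ with $q\cdot(w-z)\le0$.

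In particular, $f$ is constant on $B$ if $N(B)$ is empty. Near a point with normal $p$, it is non-decreasing in all directions within a given acute angle of $p$, and hence bounded.

**Lemma 1.** *Let $\gamma=1/(2n)$. For almost every $x$, either $f$ is constant near $x$, or $f$ has a normal $p$ at $x$ and*

$$\sup\{|q-p|:q\in N(B_r(x))\}=O(r^\gamma).\tag{12}$$

*Proof:* Restrict $x$ to a compact subset of $X$, and let $r$ be small. Suppose $N(B_r(x))$ contains $q,q'$ with $|q-q'|>\theta$. Fix a $\theta/4$-net on the unit sphere with $O(\theta^{1-n})$ members. The member $v$ nearest to $(q-q')/|q-q'|$ satisfies

$$q\cdot v>\theta/4,\qquad q'\cdot v<-\theta/4.\tag{13}$$

Let $E_v$ be the relatively open set of $x$ for which $N(B_r(x))$ contains a pair satisfying (13).

The sets (2) are nested. For $x\in E_v$, let $K(x)$ be the smaller of the two which correspond to $q$ and $q'$. It meets $B_r(x)$, and all its points $w$ satisfy

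$$q\cdot(w-x)\ge-r,\qquad q'\cdot(w-x)\ge-r.$$

Take two points of $E_v$ on a line parallel to $v$, and label them $x$ and $x+sv$ so that $K(x+sv)\subset K(x)$. Then $s\,q\cdot v\ge-2r$ and $s\,q'\cdot v\ge-2r$, so that $|s|\le8r/\theta$. By Fubini's theorem, $E_v$ has measure $O(r/\theta)$.

Hence $N(B_r(x))$ has diameter at most $\theta$ outside a set of measure $O(r\theta^{-n})$. Take $\theta=r^\gamma$ and $r=2^{-i}$, and apply the Borel–Cantelli lemma. Since $N(B_r(x))$ shrinks as $r$ decreases, the assertion follows. Q.E.D.

Write $\psi_\rho(z)=\rho^{-n}\psi(z/\rho)$. Fix a smooth radial function $\Phi\not\equiv0$, supported in the unit ball, whose Fourier transform is non-negative. A signed measure $\mu$ will be called *tame* at $x$ if, for some constant $a$,

$$|\mu-a\,dz|(B_r(x))=o(r^n),\tag{14}$$

and if, for every multi-index $\beta\ne0$, the improper integral

$$\int_0 \big(\mu*(\partial^\beta\Phi)_\rho\big)(x)\,\frac{d\rho}{\rho}\tag{15}$$

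converges at $0$. Linear combinations of tame measures are tame. So is any measure with $|\mu|(B_r(x))=O(r^{n+\gamma})$.

Every locally finite measure is tame almost everywhere. Condition (14) is Lebesgue's theorem. For (15), we use the theorem of Calderón and Zygmund [7]: if a kernel is smooth off the origin, homogeneous of degree $-n$, and of mean zero on the sphere, then its convolution with a finite measure exists almost everywhere as a principal value. The kernel $\int_0^\infty(\partial^\beta\Phi)_\rho\,d\rho/\rho$ has these properties. The integral from $\epsilon$ to $\infty$ agrees with it outside $B_\epsilon(0)$. Inside, it is the dilate of a fixed bounded function, whose contribution converges wherever (14) holds.

Finally, a distribution is *of type $m$* at $x$ if near $x$ it has the form

$$\sum_{|\beta|=m-2}\partial^\beta\mu_\beta+\sum_{|\beta|=m-1}\partial^\beta\nu_\beta,\tag{16}$$

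where the $\mu_\beta$ are tame at $x$ and the $\nu_\beta$ are measures with $|\nu_\beta|(B_r(x))=O(r^{n+2})$. Each differentiation raises the type by one.

**Lemma 2.** *Let $k=2n(n+2)$. At almost every point $x$ where $f$ has a normal $p$, the distribution $\partial_v^kf$ is of type $k$ for every $v$ orthogonal to $p$.*

*Proof:* The points with a normal are covered by countably many balls $U$, in each of which $f$ is bounded and $q\cdot e\ge1/2$ for all $q\in N(U)$ and some unit vector $e$. Fix one such ball. Use coordinates $z=(z',z_n)$ with $e$ as the last axis, and write $v=(v',v_n)$.

Within $U$, the boundary of $K_t$ is the graph, over an open set, of a convex function $H_t(z')$ with $|\nabla H_t|\le2$, and $K_t$ lies above it. Put $s_t=v_n-\partial_{v'}H_t$, and define measures on $U$ by

$$\nu_i(\psi)=\int dt\int s_t(z')^i\,\psi(z',H_t(z'))\,dz'.\tag{17}$$

Up to a constant, $f$ is the integral of the indicator functions of the $K_t$ over a bounded range of $t$. The divergence theorem therefore gives $\partial_vf=\nu_1$.

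The derivative of $\psi(z',H_t(z'))$ along $v'$ is $\partial_v\psi-s_t\,\partial_e\psi$. Multiply by $s_t^i$ and integrate by parts. We obtain

$$\partial_v\nu_i=\partial_e\nu_{i+1}-\mu_i,\qquad \mu_i(\psi)=-\int dt\int\psi(z',H_t(z'))\;\partial_{v'}(s_t^i)(dz').\tag{18}$$

By convexity, $s_t$ is non-increasing along $v'$. Thus $\mu_1$ is a non-negative distribution, and so a locally finite measure. Moreover, in any open set where all the $|s_t|$ are at most $\eta$,

$$|\mu_i|\le i\,\eta^{i-1}\mu_1.\tag{19}$$

Repeated use of (18) gives

$$\partial_v^kf=\partial_e^{k-1}\nu_k-\sum_{i=1}^{k-1}\partial_v^{k-1-i}\partial_e^{i-1}\mu_i.\tag{20}$$

Now $\mu_1$ is a quadratic form in $v'$, whose coefficients are finitely many measures independent of $v$. Take $x$ at which these are tame and (12) holds, and let $v$ be orthogonal to $p$. Then $\mu_1$ is tame at $x$.

If $q$ is the unit normal to a graph, then $|s_t|\le2|q\cdot v|$, and this is $O(r^\gamma)$ in $B_r(x)$. By (19), $|\mu_i|(B_r(x))=O(r^{n+\gamma})$ for $i\ge2$, so these measures are also tame. By (17), $|\nu_k|(B_r(x))=O(r^{k\gamma})=O(r^{n+2})$. Hence (20) has the form (16). Q.E.D.

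The high order of differentiation is what makes the weak estimate (12) sufficient. Each further derivative along $v$ improves the error $\nu_i$ by a factor $r^\gamma$, at the cost only of another tame measure.

## 4. Twice Differentiability of the Terms of a Sum

We first record what is needed about $S$. The argument is the standard splitting of a function into a smooth part and a small part (see [8] and Stein [20], Chapter VIII).

**Lemma 3.** *Let $S$ be measurable. At almost every point $x$ where $S$ is twice differentiable, the integrals*

$$\int_0\rho^{-2}\big(S*(\partial^\beta\Phi)_\rho\big)(x)\,\frac{d\rho}\rho,\qquad|\beta|\ge3,\tag{21}$$

*converge at $0$.*

*Proof:* For an integer $m$, consider the points $x\in X$ with $|x|\le m$ whose distance from the boundary of $X$ is at least $1/m$. Let $F$ consist of those for which some affine function $\ell_x$, with coefficients bounded by $m$, satisfies

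$$|S(z)-\ell_x(z)|\le m|z-x|^2\quad\text{for }|z-x|<1/m.$$

These compact sets cover the points in question. By Whitney's extension theorem ([20], Chapter VI), there is a function $S_0$ with Lipschitzian gradient whose tangent function at each $x\in F$ is $\ell_x$. Near $F$, then, $|S-S_0|\le C\operatorname{dist}(\cdot,F)^2$.

For $S_0$, the integral (21) is the integral (15) for one of its second derivatives, so it converges almost everywhere. For $S-S_0$, it is bounded absolutely by a multiple of

$$\int_{|z-x|<1}\operatorname{dist}(z,F)^2\,|z-x|^{-n-2}\,dz.$$

By the theorem of Marcinkiewicz ([20], Chapter I), this is finite for almost every $x\in F$. Q.E.D.

At a given point, tangency divides $f_1,\dots,f_d$ into classes. A function without a normal forms a class by itself.

**Theorem 1.** *Let $f_1,\dots,f_d$ be quasi-concave, and let $S$ be given by (6). At almost every point where $S$ is twice differentiable, the sum $\sum_{j\in J}c_jf_j$ over each tangency class $J$ at that point is twice differentiable in the mean.*

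*Proof:* Quasi-concave functions are measurable, so Lemma 3 applies. Take a point outside the null sets of Lemmas 1–3, and make it the origin. Terms which are constant near the origin may be absorbed into $S$. Let $J$ be a class with normals $\pm p$, and let $u$ be its sum. If there are no other terms, then $u=S$ and there is nothing to prove.

Otherwise, for each $j\notin J$, choose $v_j$ so that

$$v_j\text{ is orthogonal to the normal of }f_j,\qquad v_j\cdot p=1.\tag{22}$$

Let $w_1,\dots,w_{n-1}$ be a basis of $p^\perp$. The forms $(w_i\cdot\xi)^k$ and $Q(\xi)=\prod_{j\notin J}(v_j\cdot\xi)^k$ have no common complex zero except $\xi=0$. By Hilbert's Nullstellensatz, there are an integer $M\ge k$ and real forms $R_i$ of the appropriate degrees such that

$$(\xi_1^2+\dots+\xi_n^2)^M=R_0(\xi)Q(\xi)+\sum_iR_i(\xi)(w_i\cdot\xi)^k.$$

Apply the corresponding differential operators to $u$. By Lemma 2, each $\partial_{w_i}^ku$ is of type $k$. Also,

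$$Q(\partial)u=Q(\partial)S-\sum_{j\notin J}c_jQ(\partial)f_j,$$

and each term of the last sum is a derivative of some $\partial_{v_j}^kf_j$, which is of type $k$. Hence, near the origin,

$$\Delta^Mu=\sum_{|\beta|=2M}a_\beta\,\partial^\beta S+\sum_{|\beta|=2M-1}\partial^\beta\nu_\beta+\sum_{|\beta|=2M-2}\partial^\beta\mu_\beta,\tag{23}$$

with constants $a_\beta$ and with measures as in (16).

On the right, subtract from $S$ its Taylor polynomial, and from each $\mu_\beta$ the constant in (14). This affects neither (23) nor the integrals (15) and (21). With $B_r=B_r(0)$, we may thus suppose that

$$\sup_{B_r}|S|=o(r^2),\qquad|\nu_\beta|(B_r)=O(r^{n+2}),\qquad|\mu_\beta|(B_r)=o(r^n).\tag{24}$$

We now use Calderón's reproducing formula. Let $\Psi=c\,\Delta^M\Phi$, with $c$ chosen so that $\int_0^\infty\hat\Psi(\rho\xi)\,d\rho/\rho=1$ for $\xi\ne0$. Cut $u$ off outside a ball in which it is bounded, and put $U_\rho=u*\Psi_\rho$. For small $r_0$, the integral $\int_0^{r_0}U_\rho\,d\rho/\rho$ converges in $L^2$. It differs from $u$ by a smooth function, since the remaining Fourier multiplier is bounded and rapidly decreasing. It therefore suffices to prove (4) for this integral.

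From (23), near the origin,

$$c^{-1}U_\rho=\sum a_\beta\,S*(\partial^\beta\Phi)_\rho+\rho\sum\nu_\beta*(\partial^\beta\Phi)_\rho+\rho^2\sum\mu_\beta*(\partial^\beta\Phi)_\rho.\tag{25}$$

By (24),

$$\sup_{B_\rho}|D^iU_\rho|=o(\rho^{2-i}),\qquad 0\le i\le3.\tag{26}$$

Further, $\int_0D^2U_\rho(0)\,d\rho/\rho$ converges. For the first sum in (25) this is Lemma 3, for the second it follows from (24), and for the third it is (15).

Let $P_\rho$ be the Taylor polynomial of degree two of $U_\rho$ at the origin. By the last remark and (26), $\int_0^{r_0}P_\rho\,d\rho/\rho$ converges to a polynomial, and $\int_0^rP_\rho\,d\rho/\rho=o(r^2)$ on $B_r$. Also, on $B_r$,

$$\int_r^{r_0}|U_\rho-P_\rho|\,\frac{d\rho}\rho\le r^3\int_r^{r_0}o(\rho^{-1})\,\frac{d\rho}\rho=o(r^2).$$

It remains to show that

$$\int_{B_r}\Big|\int_0^rU_\rho\,\frac{d\rho}\rho\Big|\,dz=o(r^{n+2}).\tag{27}$$

The second and third sums in (25) contribute at most $Cr\sum|\nu_\beta|(B_{2r})$ and $Cr^2\sum|\mu_\beta|(B_{2r})$. In the first sum, only the values of $S$ on $B_{2r}$ matter, and the multipliers $\int_0^r\widehat{\partial^\beta\Phi}(\rho\xi)\,d\rho/\rho$ are bounded independently of $r$ and $\xi$. By Plancherel's theorem and Schwarz's inequality, that sum contributes at most $Cr^n\sup_{B_{2r}}|S|$. Thus (27) follows from (24). Q.E.D.

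Even for a monotone function of one variable, (4) does not imply (3), because the error may be large on very short intervals. We must therefore use the relation (6) again, this time on thin layers along the level surfaces.

**Theorem 2.** *Let $f_1,\dots,f_d$ be quasi-concave, and let $S$ be given by (6). At almost every point where $S$ is twice differentiable, each $f_j$ which is tangent to none of the others is twice differentiable.*

In particular, at almost every point where no two terms are tangent, the sum is twice differentiable if and only if every term is.

*Proof:* Keep the setting of the last proof up to (22), with $J=\{1\}$ and $f=f_1$. As before, we may suppose that there are other terms. By Theorem 1 there is a polynomial $P=P_0+P_1+P_2$, written in homogeneous parts, such that

$$u_r(z)=r^{-2}[f(rz)-P(rz)]\to0\quad\text{in }L^1\text{ on bounded sets}.\tag{28}$$

We must show that $u_r(z_r)\to0$ for every choice of points $z_r$ with $|z_r|\le1$.

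First suppose $P_1=0$. By (11) and (28), $P_2$ is non-decreasing in an open cone of directions, and so $P_2=0$. By (11) again, $u_r(z_r)$ lies between the averages of $u_r$ over the balls $B_{1/2}(z_r\pm p)$. These averages tend to zero.

Now suppose $P_1\ne0$. Since $r^{-1}[f(rz)-P_0]\to P_1$ in $L^1$ on bounded sets, (11) shows that $\nabla P_1$ is a positive multiple of $p$. Let $q_r=\nabla P(rz_r)$. For $a\in p^\perp$ and real $\tau$, define

$$T_r(a,\tau)=a+\frac{r\tau-q_r\cdot a}{q_r\cdot p}\,p.$$

Then $q_r\cdot T_r=r\tau$, and $T_r(a,\tau)=a+O(r)$ on bounded sets. The functions

$$G_r(a,\tau)=r^{-2}\big[f(rz_r+rT_r)-P(rz_r)\big]=u_r(z_r+T_r)+\tau+P_2(T_r)$$

are quasi-concave, and $G_r(0,0)=u_r(z_r)$. We claim that, in the sense of distributions,

$$G_r\to G,\qquad G(a,\tau)=\tau+P_2(a).\tag{29}$$

Let $\psi(a,\tau)$ be a test function, and let $m_r(z)\,dz$ be the image of $\psi\,da\,d\tau$ under $z_r+T_r$. The $m_r$ are smooth, with uniformly bounded supports and $L^1$ norms. The claim is that $\int u_rm_r\to0$.

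Choose a compactly supported function $b(s)$, smooth for $s\ne0$, which equals $\max(s,0)^{k-1}/(k-1)!$ near $0$. Then $b^{(k)}=\delta-\kappa$, where $\delta$ is the unit mass at the origin and $\kappa$ is smooth with compact support. Let $b_j$ and $\kappa_j$ be the images of $b\,ds$ and $\kappa\,ds$ under $s\mapsto sv_j$, so that

$$\partial_{v_j}^kb_j=\delta-\kappa_j.\tag{30}$$

The function $b_j*m_r$ is the integral over $\tau$ of the images of $\psi(a,\tau)b(s)\,da\,ds$ under the maps

$$(a,s)\mapsto z_r+T_r(a,\tau)+sv_j.$$

The linear parts of these maps converge to $(a,s)\mapsto a+sv_j$, which is invertible by (22). Hence the derivatives of $b_j*m_r$ up to order $k-1$ are bounded uniformly in $r$. In the same way, $\kappa_j*m_r$ is uniformly bounded.

Let $\Pi$ be the convolution of the measures $\delta-\kappa_j$, $j\ge2$. On expanding the product, we see that every term of $m_r-\Pi*m_r$ contains a factor $\kappa_j*m_r$. This difference is therefore uniformly bounded, and its integral against $u_r$ tends to zero by (28).

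By (30), $\Pi*m_r$ is orthogonal to polynomials of degree two. Hence

$$c_1\int u_r\,(\Pi*m_r)=r^{-2}\int S(rz)\,(\Pi*m_r)\,dz-\sum_{j\ge2}c_j\,r^{-2}\int f_j(rz)\,(\Pi*m_r)\,dz.$$

The first term on the right tends to zero, since $S$ satisfies (3) and $\Pi*m_r$ is bounded in $L^1$. In the $j$th term, write $\Pi*m_r=\partial_{v_j}^k\zeta$, where $\zeta$ is the convolution of $b_j*m_r$ with the other factors of $\Pi$. The derivatives of $\zeta$ up to order $k-1$ are uniformly bounded. Integrate by parts, and use the form (16) of $\partial_{v_j}^kf_j$, with the constants in (14) removed. The term is at most

$$Cr^{-n}\sum|\mu_\beta|(B_{Cr})+Cr^{-n-1}\sum|\nu_\beta|(B_{Cr})$$

in absolute value, and this tends to zero. So (29) holds.

Now fix a point $w$ and $\eta>0$. Take a small simplex, with $w$ in its interior, near which $G>G(w)-\eta$. By (29), for small $r$, any given neighborhood of a vertex contains a point where $G_r>G(w)-\eta$. By quasi-concavity,

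$$G_r>G(w)-\eta\ \text{ on a fixed ball about }w,\text{ for small }r.\tag{31}$$

In particular, $\liminf G_r(0,0)\ge0$.

Suppose that $G_r(0,0)\ge\epsilon>0$ along a sequence. Apply (31) with $w=(0,\epsilon)$ and $\eta=\epsilon/4$, and take midpoints with the origin. Along the sequence, $G_r\ge3\epsilon/4$ on a fixed ball about $(0,\epsilon/2)$. Since $G(0,\epsilon/2)=\epsilon/2$, this contradicts (29). Q.E.D.

## 5. Necessary Conditions for a Quasi-Concave Lagrangian

**Theorem 3.** *Let $f,g_1,\dots,g_m$ be quasi-concave and $h$ concave. Suppose that, for one vector $\bar y$ with positive components,*

$$L=f+\sum_j\bar y_jg_j+h$$

*is quasi-concave. Then each of $f,g_1,\dots,g_m,L$ is twice differentiable at almost every point at which it is tangent to none of the others.*

*Proof:* The combination $L-f-\sum\bar y_jg_j$ equals $h$, which is twice differentiable almost everywhere by Alexandrov's theorem. Apply Theorem 2. Q.E.D.

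Concave constraints can be collected in $h$, so that their tangencies do not matter. The same theorem applies to an additive social welfare function, or to an expected utility with finitely many states, when the aggregate and its components are all quasi-concave. By taking logarithms, it applies also to products of positive functions.

For one constraint, we can add a conclusion which has no exceptional null set. The first part of its proof is a one-sided form of the hexagon construction of web geometry (Blaschke and Bol [5]).

**Theorem 4.** *Let $f$, $g$, and $f+g$ be quasi-concave. Suppose that all three have normals at $\bar x$ and that no two are tangent there. Then there is a constant $C$ such that, for all distinct $x,x'$ in a neighborhood of $\bar x$,*

$$|f(x)-f(x')|+|g(x)-g(x')|\le r^{\,1-C/\log\log(1/r)},\qquad r=|x-x'|.\tag{32}$$

By (10), the theorem becomes false if $\log\log(1/r)$ is replaced by any higher power of itself.

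*Proof:* Write $f_1=f$, $f_2=g$, $f_3=-(f+g)$, so that $\sum f_j=0$. Let $p_1,p_2,-p_3$ be the three normals at $\bar x$. Fix $\eta>0$, small in relation to the angles between their lines. All points below are close to $\bar x$, and all radii are small. We write $A\asymp B$ when $A$ and $B$ are within fixed positive multiples of each other.

By (11), $f_j$ is non-decreasing along $w$ whenever $p_j\cdot w\ge\eta|w|$. Call $w$ *steep* for $f_j$ if $|p_j\cdot w|\ge2\eta|w|$, and define

$$D_j^\pm(x,r)=\sup_{|z|\le r}\ \pm[f_j(x+z)-f_j(x)].$$

Let $c=\eta/2$. If $w$ is steep and $p_j\cdot w$ has the sign $\pm$, monotonicity gives

$$D_j^\pm(x,c|w|)\le|f_j(x+w)-f_j(x)|.\tag{33}$$

Let $i,j,l$ be distinct. The vector $p_i+p_j$ is steep for $f_i$ and $f_j$. Both rise along it, and $f_l$ falls by the sum of their increments. The reverse holds for the opposite vector. From (33),

$$D_i^\pm(x,cr)\le D_l^\mp(x,r).$$

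These relations join the six quantities $D_j^\pm$ in a hexagon. If $\omega(x,r)$ is the largest of the six, then each is at least $\omega(x,c^3r)$. For steep $w$, therefore,

$$\omega(x,c^4|w|)\le|f_j(x+w)-f_j(x)|\le\omega(x,|w|).\tag{34}$$

If $|z-x|\le r$, the vector from $z$ to one of the points $x\pm rp_1$ is steep for $f$ and has length at least $r$. By (34), $\omega(z,c^4r)\le2\omega(x,r)$, and so $\omega(x,(1+c^4)r)\le3\omega(x,r)$. It follows that $\omega(x,2r)\asymp\omega(x,r)$, that $\omega(z,r)\asymp\omega(x,r)$ when $|z-x|=O(r)$, and that

$$|f_j(x+w)-f_j(x)|\asymp\omega(x,|w|)\quad\text{for steep }w.\tag{35}$$

We also have $\omega>0$, since otherwise the functions would be constant near $\bar x$.

By (35), the increments of $f$ over two adjacent equal segments parallel to $p_1$ are comparable. Doubling such a segment thus multiplies the increment by at least a fixed factor greater than $1$. Hence, for some $\alpha>0$,

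$$\omega(x,\lambda r)\ge C^{-1}\lambda^\alpha\,\omega(x,r),\qquad\lambda\ge1.\tag{36}$$

In particular, the functions are continuous, and $\omega(x,r)\asymp\omega(x,r')$ implies $r\asymp r'$.

Fix $x$, and put $\sigma(r)=\omega(x,r)/r$. Let $v$ be the unit vector along the component of $p_2$ orthogonal to $p_1$. For $0\le s\le r_0$ and small $t\ge0$, define $H_t(s)$ by

$$f(x+sv+H_t(s)p_1)=f(x)+t.$$

Each $H_t$ is convex. By (35), its slopes are at most $3\eta$ in absolute value. The chords of the curve $Z(s)=x+sv+H_0(s)p_1$ are therefore steep for $g$. Let $\delta=H_t-H_0$, where $t>0$. From (35),

$$t\asymp\omega(Z(s),\delta(s)),\qquad g(Z(s'))-g(Z(s))\asymp\omega(Z(s),s'-s)\quad(s'>s).\tag{37}$$

We deduce that, if $t\le\omega(x,a)$, then

$$\delta(s)\asymp t/\sigma(a)\quad\text{for some }s\in[a,2a].\tag{38}$$

To see this, divide $[a,2a]$ into $N=\lceil\omega(x,a)/t\rceil$ intervals on which $g\circ Z$ has equal increments. These increments are comparable to $t$. By (37), each interval has length comparable to the value of $\delta$ at its left end. One of the lengths is at most $a/N$, and one is at least $a/N$. Since $\delta$ is continuous, (38) follows.

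Let $\lambda>2$, $K\ge2\lambda$, and $K^2a\le r_0$, and take $t=\omega(x,a)$. Let $s_1,s_2,s_3$ be the points given by (38) at the scales $a$, $Ka$, and $\lambda Ka$. With (36),

$$\delta(s_1)\asymp a,\qquad\delta(s_2)\asymp a\,\sigma(a)/\sigma(Ka),\qquad\delta(s_3)\le C\lambda^{1-\alpha}\delta(s_2).$$

Let $\epsilon(a)$ be the increase in the slope of $H_0$ over the interval $(a,K^2a)$. The convexity of $H_t$ gives

$$\delta(s_2)\le\delta(s_1)+(2/\lambda)\,\delta(s_3)+2Ka\,\epsilon(a).$$

Fix $\lambda$ so large that the middle term is at most $\delta(s_2)/2$. Then, with $C$ independent of $K$ and $x$,

$$\sigma(a)\le C\,[1+K\epsilon(a)]\,\sigma(Ka).\tag{39}$$

Apply (39) at $a=r,Kr,K^2r,\dots$ until $a>r_0/K^2$, at which point $\sigma(a)\le CK^2$. There are at most $\log(1/r)/\log K$ steps. The numbers $\epsilon(a)$ have sum at most $12\eta$, since no point lies in more than two of the intervals. Hence

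$$\log\sigma(r)\le C\,\frac{\log(1/r)}{\log K}+CK.$$

The choice $K=[\log(1/r)]^{1/2}$ gives (32). Q.E.D.

## 6. A Remark on Saddle Points and the Choice of Utility Index

One might hope to escape these restrictions by obtaining saddle points without a quasi-concave Lagrangian. This cannot be done if saddle points are wanted on all convex subsets. Let $f$ and $g$ be continuous and quasi-concave, and consider the property,

(SP) for every segment $I\subset X$ and every $b<\max_Ig$, the function $f(x)+y[g(x)-b]$ has a saddle point for $x\in I$, $y\ge0$.

If $f+yg$ is quasi-concave for all $y\ge0$, then (SP) follows from the minimax theorem of Sion [19]. The converse is elementary. Suppose that $L=f+yg$ is not quasi-concave for some $y>0$. There is then a segment $I=[a,a']$ with $L(a)=L(a')=c$ and $L<c$ between the ends. We have $g(a)\ne g(a')$, for otherwise $f(a)=f(a')$ as well, and quasi-concavity would give $L\ge c$ on $I$.

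Let $b$ be the mean of $g(a)$ and $g(a')$. At a saddle point $(\bar x,\bar y)$ we should have

$$g(\bar x)\ge b,\qquad f(\bar x)\ge\tfrac12[f(a)+f(a')],$$

the second by averaging the saddle point inequality at $a$ and $a'$. Then $L(\bar x)\ge c$, so that $\bar x$ is an end of $I$ and $g(\bar x)=b$. This is impossible. Hence (SP) makes Theorems 3 and 4 applicable to $f$ and $yg$ for every $y>0$.

One might also hope to meet the restrictions by choosing the utility index suitably. Example C shows that this too may fail. Let $f$ be any index for the ordering given there, and let $g$ be any quasi-concave function such that $f+\bar yg$ is quasi-concave for some $\bar y>0$. The modulus (32) implies Hölder conditions of all exponents less than $1$. By Theorem 4, there is then no point at which $f$, $g$, and $f+\bar yg$ have pairwise non-parallel normals. In the absence of tangency, therefore, quasi-concavity of the Lagrangian restricts the preference ordering itself, and not only its numerical representation.
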